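# Sharp high-dimensional asymptotics for reduced-rank integrative survival analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molstad and Patra (2023) fit Cox models in $J$ populations by maximizing the partial likelihood under rank and row-sparsity constraints. They proved asymptotic normality for fixed dimensions, comparable sample sizes, and no sparsity constraint. We obtain the same normal approximation for the global maximizer under both constraints. The number of predictors may exceed the total sample size $n$, the sample sizes $n_j$ may be of different orders, and both $J$ and the number $s$ of relevant predictors may diverge. Within the range $s\lesssim n^{1-\varepsilon}$, $\min_j n_j\gtrsim n^{\varepsilon}$, the condition for the approximation to hold in every model is exactly $s^2/n+\sum_j n_j^{-1}\to0$. A jackknife of the estimated factors restores the approximation throughout this range, with no increase in asymptotic variance.

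**Keywords:** Cox proportional hazards model, incidental parameters, integrative survival analysis, jackknife, reduced-rank regression, variable selection.

# 1 Introduction

Pooling survival studies is most attractive when none of them is large enough to be analyzed alone. A distribution theory for integrative survival analysis should therefore allow many predictors, many populations, and few subjects per population.

Suppose that a subject in population $j\in[J]=\{1,\dots,J\}$ with predictors $x\in\mathbb R^p$ has hazard

$$h_{j0}(t)\exp(x^\top b_{*j}).\tag{1}$$

Molstad and Patra (2023) assume that $B_*=(b_{*1},\dots,b_{*J})$ has low rank and few nonzero rows, so that survival in every population depends on the same few sparse factors. Their Theorem 1 gives the normal limit of the rank-constrained maximum partial likelihood estimator. It takes $p$ and $J$ fixed, the sample sizes proportional, and the rank known. It also omits the sparsity constraint and confines the parameter to a ball. In that regime, each population can already be fitted separately.

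In this article, we remove these restrictions. We find the exact growth condition under which their limit theorem survives, and we give a corrected estimator that is valid far beyond it. One difficulty is that the optimization problem is nonconvex. Another is that a population with fewer subjects than relevant predictors has a singular observed information matrix, so the usual quadratic approximation is unavailable.

For the remainder, we observe $o_{ji}=(y_{ji},\delta_{ji},x_{ji})$, $i\in[n_j]$, where $y$ is the follow-up time and $\delta$ the event indicator. Let $n=\sum_jn_j$ and $\eta_{ji}=x_{ji}^\top b_{*j}$, and let $X_j$ have rows $x_{ji}^\top$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The rows of $A$ indexed by $\mathcal S$ form $A_{\mathcal S}$, and $P_*$ is the projection onto $\operatorname{col}(B_*)$.

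# 2 Methodology

## 2.1 Estimation criterion

The partial log-likelihood is

$$\mathcal L(B)=\sum_{j=1}^J\ell_j(b_j),\qquad \ell_j(b)=\sum_{i=1}^{n_j}\delta_{ji}\Big\{x_{ji}^\top b-\log\sum_{k:\,y_{jk}\ge y_{ji}}\exp(x_{jk}^\top b)\Big\}.$$

Let $\mathcal C_r$ contain the $p\times J$ matrices of rank at most $r$, and $\mathcal A_s$ those with at most $s$ nonzero rows. We study any measurable choice of

$$\widehat B\in\underset{B\in\mathcal C_r\cap\mathcal A_s}{\arg\max}\ \mathcal L(B).\tag{2}$$

This is the estimator of Molstad and Patra with the ridge parameter set to zero, as in their theory. No norm constraint is imposed. Estimators are defined arbitrarily when their constructions fail, which will happen with vanishing probability.

## 2.2 Bias-corrected factors

Fix an integer $K\ge1$.

1. Let $n_j'$ be the largest multiple of $(K+1)!$ not exceeding $n_j(1-1/\log n)$. The first $n_j'$ subjects of each population form the main sample, and the rest form a pilot sample.
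2. Compute (2) on the pilot sample. Let $\Gamma\in\mathbb R^{p\times r}$ be an orthonormal basis of the column space of the fit.
3. For each $g\in[K+1]$, divide the main sample into $g$ datasets, each with $n_j'/g$ subjects from population $j$. Compute (2) on each, and factor the fit as $\widehat U\widehat V^\top$ with $\Gamma^\top\widehat U=I_r$. Let $\bar U_g$ and $\bar V_g$ be the averages of the $g$ factors.
4. With $a_g=(-1)^{g-1}\binom{K+1}{g}$, set
$$\widetilde B_K=\Big(\sum_{g=1}^{K+1}a_g\bar U_g\Big)\Big(\sum_{g=1}^{K+1}a_g\bar V_g\Big)^\top .$$

This uses a bounded number of fits and preserves the rank constraint.

## 2.3 Related methods and analyses

The closest result is Theorem 1 of Molstad and Patra (2023), and we know of no extension of it to growing dimensions. Bura et al. (2018) give fixed-dimensional theory for reduced-rank generalized linear models. For a single sparse Cox model, Bradic et al. (2011) prove oracle normality when $s=o(n^{1/3})$.

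Each term in our growth condition has a classical counterpart. A quadratic dimension threshold appears in Portnoy (1988). Lin et al. (2024) establish it for Z-estimators based on independent, identically distributed summands. They also show that the leave-one-out jackknife reaches dimension $n^{2/3}$, up to logarithms. The term $\sum_jn_j^{-1}$ reflects incidental parameter bias, for which Dhaene and Jochmans (2015) and Bonhomme et al. (2024) give higher-order corrections. The weights $a_g$ are those of the generalized jackknife (Schucany et al., 1971), an idea that Koltchinskii (2022) applied to high-dimensional covariance functionals. In our problem, both kinds of bias occur together, and the location of a nonconvex global maximizer must also be established.

Xia and Yuan (2021), Chen et al. (2021), and Huang and Gu (2026) develop inference for low-rank models in which each observation involves one matrix entry. For multi-task regression with a shared subspace, Niu et al. (2024) and Cai et al. (2026) obtain estimation rates. These results do not give the distribution of (2).

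# 3 Asymptotic properties

The model and all dimensions may depend on $n$. The rank $r\ge1$ and the positive constants $c_0,C_0,\varepsilon$ are fixed. Let $H_j$ be the cumulative baseline hazard, and define

$$\rho^2=\frac sn+\frac1{\min_jn_j},\qquad \Delta^2=\frac{s^2}{n}+\sum_{j=1}^J\frac1{n_j}.$$

**(A1)** The populations are independent. Within population $j$, observations are independent with a common law $P_j$, follow (1), and have censoring independent of survival given $x$. The matrix $B_*$ has rank $r$ and vanishes outside a set $\mathcal S$ of $s$ rows.

**(A2)** In each population, $\|b_{*j}\|\le C_0$ and $\mathbb E\exp\{(a^\top x)^2/C_0^2\}\le2$ for all unit vectors $a$.

**(A3)** In each population there are times $t_j\le\tau_j$ such that $y\le\tau_j$ almost surely, $\mathbb P(y=\tau_j)\ge c_0$, $c_0\le H_j(t_j)\le H_j(\tau_j)\le C_0$, and
$$\mathbb E\{\mathbf 1(y\ge t_j)(a^\top x-u)^2\}\ge c_0(\|a\|^2+u^2)\quad\text{for all }a\in\mathbb R^p,\ u\in\mathbb R.$$

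**(A4)** The $r$th largest eigenvalue of $\sum_j(n_j/n)b_{*j}b_{*j}^\top$ is at least $c_0$.

**(A5)** $\rho^2\le n^{-\varepsilon}$ and $p\le n^{C_0}$.

**(A6)** Either $s=p$, or $\min_{l\in\mathcal S}\sum_jn_j(B_*)_{lj}^2\ge n^{\varepsilon}(1+\Delta^2)$.

Predictor laws, censoring laws, and baseline hazards may all differ between populations. Assumption (A3) is a uniform version of the usual follow-up and information conditions. Assumption (A4) is the diversity condition of multi-task learning. Assumption (A6) requires a minimum row signal only when variables are being selected.

In population $j$, put

$$\varphi_j(t)=\mathbb E\{\mathbf 1(y\ge t)e^\eta\},\qquad \mu_j(t)=\frac{\mathbb E\{\mathbf 1(y\ge t)e^\eta x\}}{\varphi_j(t)},$$
$$D_j=\int_0^{\tau_j}\mathbb E\big[\mathbf 1(y\ge t)e^\eta\{x-\mu_j(t)\}^{\otimes2}\big]\,dH_j(t).$$

Take any rank factorization $B_*=UV^\top$. Let $T=[V\otimes I_s,\ I_J\otimes U_{\mathcal S}]$ and $D=\operatorname{BlockDiag}\{n_j(D_j)_{\mathcal S\mathcal S}\}$. For a nonrandom $A\in\mathbb R^{p\times J}$, define

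$$\sigma_A^2=\operatorname{vec}(A_{\mathcal S})^\top T(T^\top DT)^+T^\top\operatorname{vec}(A_{\mathcal S}),\qquad \nu_A=n^{-1/2}\big\|A_{\mathcal S}\operatorname{diag}(n_j^{-1/2})\big\|_*.$$

Thus $\sigma_A^2$ is the variance of Molstad and Patra for an oracle that knows $\mathcal S$. We call a sequence $A$ *nondegenerate* if $\sigma_A>0$ and $\nu_A/\sigma_A\to0$. This excludes contrasts that are almost orthogonal to the tangent space of the rank constraint.

For a contrast within one population, $A=ae_j^\top$, display (7) below gives

$$\sigma_A^2\asymp\frac{\|P_*a\|^2}{n_j}+\frac{\|a_{\mathcal S}\|^2\|b_{*j}\|^2}{n},\qquad \nu_A=\frac{\|a_{\mathcal S}\|}{\sqrt{nn_j}}.\tag{3}$$

Every such contrast with $a_{\mathcal S}\ne0$ is therefore nondegenerate if $n_j\|b_{*j}\|^2\to\infty$. This includes those for which pooling reduces the variance from order $1/n_j$ to order $1/n$.

**Theorem 1.** *Assume (A1)–(A6). With probability tending to one, the maximum in (2) is attained, and every maximizer has rank $r$ and vanishes outside the rows $\mathcal S$. For every sequence $A$,*

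$$\langle A,\widehat B-B_*\rangle=\sigma_A(G_A+\beta_A)+O_p\{\rho\sigma_A+(1+\Delta^2)\nu_A\}.\tag{4}$$

*Here $G_A$ is within Kolmogorov distance $C\rho$ of $\mathrm N(0,1)$, and $\beta_A$ is nonrandom with $|\beta_A|\le C\Delta$. The first term is read as zero if $\sigma_A=0$. In particular, if $\Delta\to0$, then for every nondegenerate $A$,*

$$\langle A,\widehat B-B_*\rangle/\sigma_A\xrightarrow{d}\mathrm N(0,1).\tag{5}$$

*For $A=ae_j^\top$ with $\|a\|=1$, we also have $\langle A,\widehat B-B_*\rangle=\sigma_AG_A+O_p(\rho^2)$, whatever the size of $\Delta$.*

The theorem of Molstad and Patra follows by taking $s=p$ and $J$ fixed and applying the Cramér–Wold device to (4). Their follow-up assumption is used in their proof as $\mathbb P(y=\tau_j)>0$, and their norm constraint is eventually inactive. Their condition $D_j\succ0$ supplies the time $t_j$ in (A3). Otherwise, the null spaces of the quadratic forms in (A3), which are nested in $t$, would share a nonzero vector over all $t$ with $H_j(t)>0$, making $D_j$ singular.

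The last assertion covers cases in which separate fitting is impossible. For example, let $n_j=m$ and $s=p=J=m^2$. Then (5) holds for $A=ae_j^\top$ whenever $\|a\|=1$ and $\|P_*a\|$ is bounded away from zero.

For general contrasts, the condition $\Delta\to0$ cannot be weakened for any sequence of dimensions.

**Theorem 2.** *Let $s=p$, $J$, and $n_1,\dots,n_J$ be any sequences satisfying (A5). There are rank-one models satisfying (A1)–(A6), for suitable $c_0$ and $C_0$, and a nondegenerate sequence $A$ such that*
$$\langle A,\widehat B-B_*\rangle/\sigma_A-\beta_A\xrightarrow{d}\mathrm N(0,1),\qquad \beta_A\asymp\Delta,\quad\beta_A>0 .$$
*In these models, (5) holds if and only if $\Delta\to0$.*

The bias can be removed.

**Theorem 3.** *Assume (A1)–(A6) and $\Delta\rho^{2K}\to0$. Then, for every nondegenerate $A$,*
$$\langle A,\widetilde B_K-B_*\rangle/\sigma_A\xrightarrow{d}\mathrm N(0,1).$$
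*The condition $\Delta\rho^{2K}\to0$ follows from (A5) whenever $K+1>1/(2\varepsilon)$.*

With equal sample sizes, the conditions are as follows.

| Estimator | Growth condition |
|---|---|
| $\widehat B$ | $s+J=o(n^{1/2})$, which is sharp |
| $\widetilde B_1$ | $s+J=o(n^{3/4})$ |
| $\widetilde B_K$ | $s+J=o(n^{1-1/(2K+2)})$ |

Finally, the rank need not be known.

**Corollary 1.** *Assume (A1)–(A6), fix $\bar r\ge r$, and let $\widehat r$ maximize $\sup_{\mathcal C_k\cap\mathcal A_s}\mathcal L-kn/\log n$ over $k\in[\bar r]$. Then $\mathbb P(\widehat r=r)\to1$. Hence Theorems 1–3 hold with $\widehat r$ in place of $r$.*

The proofs expand a solution of the score equation to high order. Its moments are sums over graphs, and each independent cycle contributes a factor of at most order $\rho^2$. A separate argument shows that every global maximizer is extremely close to the truncated expansion. Cumulant expansions and the organization of graph sums by cycles are established tools; see McCullagh (1987) and, for related graph bounds, Mingo and Speicher (2012). Our curvature bound uses the small-ball idea of Mendelson (2015).

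# 4 Discussion

The variance formula of Molstad and Patra remains attainable with as many as $n^{1-\varepsilon}$ free parameters. Confidence intervals can be formed without estimating $\sigma_A$: split every population into a fixed number of equal parts, and apply Student's interval to the resulting independent, asymptotically normal estimates.

Our results concern global maximizers, and we do not prove that a particular algorithm finds one. The rank is bounded, and $s$ is correctly specified when $s<p$. Sharpness is proved for $\widehat B$ and is not claimed for $\widetilde B_K$.

# A Proof of Theorems 1–3

Constants $c,C$ depend only on the constants in the assumptions and on fixed integers such as $K$ or the order of a moment. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. Following a convention from random matrix theory, $X\prec Y$ means that $|X|\le n^\kappa Y$ w.o.p. for every $\kappa>0$.

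Bounds are uniform in their indices, so polynomially many of them hold simultaneously. If $Y$ is nonrandom and $\|X\|_{L^q}\le C_qY$ for every $q$, then $X\prec Y$. In particular, $e^{|\eta_{ji}|}\prec1$ and $\|x_{ji}\|\prec\sqrt p$. We often use

$$n^{-1/2}\le\rho,\qquad s+J\le n\rho^2,\qquad \max(s,J)\le\sqrt n\,\Delta,\qquad \Delta\le\sqrt n\,\rho^2.$$

By (A2), (A3), and the Paley–Zygmund inequality, there are $c_1,C_1>0$ such that

$$P_j\big(y\ge t_j,\ |\eta|\le C_1,\ |a^\top x-u|\ge4c_1\big)\ge4c_1\quad\text{for all }\|a\|=1,\ u\in\mathbb R.\tag{6}$$

Cauchy–Schwarz gives $\varphi_j(t)\ge P_j(y=\tau_j)^2/\mathbb Ee^{-\eta}$ on $[0,\tau_j]$. Hence $c\le\varphi_j\le C$ there, and (6) and (A2) give $cI\preceq D_j\preceq CI$.

**Coordinates.** Fix a nonrandom $\Gamma\in\mathbb R^{p\times r}$ with orthonormal columns, supported on $\mathcal S$, such that $\|\Gamma\Gamma^\top-P_*\|\le1/2$. All bounds are uniform in $\Gamma$. Write $b_{*j}=Uv_j$ with $\Gamma^\top U=I_r$. Then $\|U\|\le2$, $\|v_j\|\le C_0$, and $\sum_jn_jv_jv_j^\top\succeq cnI_r$.

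Let $\mathcal H$ be the Euclidean space of pairs $\vartheta=(W,w)\in\mathbb R^{p\times r}\times\mathbb R^r$ with $W$ supported on $\mathcal S$ and $\Gamma^\top W=0$. Its dimension is at most $rs$. Put $b_j(\vartheta)=(U+W)(v_j+w)$. The full parameter is $\theta=(W,w_1,\dots,w_J)$. We write $\theta^j=E_j\theta=(W,w_j)$ and let $B(\theta)$ have columns $b_j(\theta^j)$.

Since $\Gamma^\top(Wv_j+Uw_j)=w_j$, the information $\mathcal I$ satisfies

$$\theta^\top\mathcal I\theta:=\sum_jn_j(Wv_j+Uw_j)^\top D_j(Wv_j+Uw_j)\asymp\|\theta\|_n^2:=n\|W\|_F^2+\sum_jn_j\|w_j\|^2.\tag{7}$$

Put $\sigma(\alpha)^2=\alpha^\top\mathcal I^{-1}\alpha$. The $(w_j,w_j)$ block of $\mathcal I$ is $n_jU^\top D_jU\succeq cn_jI$, and the $(W,w_j)$ block has norm at most $Cn_j$. By (7), the Schur complement for $W$ is at least $cnI$. Block inversion gives

$$E_j\mathcal I^{-1}E_{j'}^\top=n^{-1}M_{jj'}+\mathbf 1(j=j')\,n_j^{-1}L_j,\tag{8}$$

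where $\|M_{jj'}\|\le C$, and $L_j=\operatorname{diag}\{0,(U^\top D_jU)^{-1}\}$ has bounded norm and rank $r$.

**Expansion.** For a possibly complex measure $Q$, define

$$R_i(t;b,Q)=\int\mathbf 1(y\ge t)e^{x^\top b}x^{\otimes i}\,dQ,\qquad \Psi(b;Q)=\int\delta\Big\{x-\frac{R_1(y;b,Q)}{R_0(y;b,Q)}\Big\}dQ.$$

Let $\Phi_j(\vartheta;Q)$ be the linear form $(W',w')\mapsto\Psi(b_j(\vartheta);Q)^\top\{W'(v_j+w)+(U+W)w'\}$ on $\mathcal H$. Let $Z_j$ be the empirical measure of population $j$ minus $P_j$, and put

$$\Phi(\theta,z)=\sum_jn_jE_j^\top\Phi_j(\theta^j;P_j+zZ_j).$$

Then $\Phi(\theta,1)$ is the gradient of $\mathcal L(B(\theta))$, while $\Phi(0,0)=0$ and $\partial_\theta\Phi(0,0)=-\mathcal I$.

A *kernel* is a family $f_j(u_1,\dots,u_a;o_1,\dots,o_e)$, multilinear in $u_i\in\mathcal H$, with the following property. For every $q$, its $L^q$ norm is at most $C_q$, uniformly over $j$, unit vectors $u_i$, and all couplings of $o_1,\dots,o_e$ with marginals $P_j$.

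Expand $e^{x^\top(b-b_{*j})}$ in its power series and $1/R_0$ in a geometric series about $1/\varphi_j$. This gives the Taylor series

$$\Phi_j(\vartheta;P_j+zZ_j)[u]=\sum_{a+e\ge1}z^e\int f_j^{a,e}(u,\vartheta,\dots,\vartheta;o_1,\dots,o_e)\,dZ_j^{\otimes e},$$

with $a$ copies of $\vartheta$. Each $f_j^{a,e}$ is a finite sum of products of indicators, powers of $1/\varphi_j$, factors $e^\eta$, and factors $x^\top(W'v_j+Uw')$ or $x^\top W'w''$, with some observations integrated against $P_j$. By (A2) and Hölder's inequality, it is a kernel.

The equation $\Phi(\theta,z)=0$ has the formal solution $\sum_{k\ge1}z^k\theta_k$, where

$$\mathcal I\theta_k=\sum_jn_jE_j^\top\sum_{\substack{(a,e)\ne(1,0)\\k_1+\dots+k_a+e=k}}\int f_j^{a,e}(\,\cdot\,,\theta_{k_1}^j,\dots,\theta_{k_a}^j;o_1,\dots,o_e)\,dZ_j^{\otimes e}.\tag{9}$$

All indices on the right satisfy $1\le k_i<k$. Direct differentiation shows that, with $\mathcal I^{-1}\alpha=(W^\alpha,w_1^\alpha,\dots,w_J^\alpha)$,

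$$\alpha^\top\theta_1=\sum_{j,i}(W^\alpha v_j+Uw_j^\alpha)^\top\xi_{ji},\qquad \xi_{ji}=\int\{x_{ji}-\mu_j(t)\}\,d\mathcal M_{ji}(t).\tag{10}$$

Here $\mathcal M_{ji}(t)=\delta_{ji}\mathbf 1(y_{ji}\le t)-e^{\eta_{ji}}H_j(t\wedge y_{ji})$ is the counting process martingale. Thus $\xi_{ji}$ has mean zero, covariance $D_j$, and bounded moments in each direction.

Suppose that the $Z_j$ are computed from samples of sizes $n_j/g$, with $g$ a fixed integer. Lemma B.1 shows that, for nonrandom $\alpha$,

$$\begin{gathered}\mathbb E\,\alpha^\top\theta_k=\sum_{k/2\le\lambda<k}\beta_{k\lambda}g^\lambda,\qquad|\beta_{k\lambda}|\le C\sigma(\alpha)\Delta\rho^{2\lambda-2},\\ \|\alpha^\top\theta_k-\mathbb E\,\alpha^\top\theta_k\|_{L^q}\le C\sigma(\alpha)\rho^{k-1},\end{gathered}\tag{11}$$

where the $\beta_{k\lambda}$ do not depend on $g$. Unless stated otherwise, $g=1$.

**The truncated solution.** Put $\theta^\circ=\sum_{k\le k_0}\theta_k$ and $B^\circ=B(\theta^\circ)$, with factors $U^\circ=U+W^\circ$ and $v_j^\circ=v_j+w_j^\circ$. Let $P^\circ$ project onto $\operatorname{col}(U^\circ)$, and define

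$$\psi_j=\nabla\ell_j(b_j^\circ),\qquad \Xi=\sum_j\psi_jv_j^{\circ\top}.$$

For a small constant $c_2>0$, call $h\in\mathbb R^p$ *regular for $j$* if

$$\ell_j(b_j^\circ+h)-\ell_j(b_j^\circ)\le\psi_j^\top h-2c_2n_j\min(\|h\|^2,\|h\|).\tag{12}$$

Call a vector or subspace *sparse* if it is supported on at most $2s$ coordinates. Given $N\ge2$, Lemmas B.2 and B.3 establish the following for a sufficiently large fixed $k_0$.

**(R1)** $\|W^\circ\|_F+\|w_j^\circ\|+\|x_{ji}^\top W^\circ\|\prec\rho$, and $|\ell_j(b_j^\circ)|\prec n_j$.

**(R2)** W.o.p., $\|\Xi_{\mathcal S}\|_F+\max_j\|P^\circ\psi_j\|\le n^{-N}$. Every row of $n^{-1/2}\Xi$ and of $n^{1/2}W^\circ$ has norm $\prec1+\Delta$.

**(R3)** Simultaneously for all $F\subset[J]$ and sparse unit vectors $a$,
$$\sum_{j\in F}\|X_ja\|^2\prec s+\sum_{j\in F}n_j,\qquad \sum_j\frac{(a^\top\psi_j)^2}{n_j}\prec n\rho^2.$$

**(R4)** W.o.p., whenever $h=Uw+f$ is irregular for $j$, we have $\|h\|^2\le C(\|f\|^2+\|X_jf\|^2/n_j)$.

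**(R5)** Simultaneously for all sparse subspaces $\mathcal E$ of dimension at most $2\bar r$, the populations for which $\mathcal E$ contains an irregular vector have total sample size $\prec s$. Here $\bar r\ge r$ is any fixed integer.

These facts locate the global maximizer.

**Lemma A.1** (Global approximation). *Let $d(B)^2=\sum_jn_j\min(\|b_j-b_j^\circ\|^2,1)$. W.o.p.,*

$$\mathcal L(B)-\mathcal L(B^\circ)\le-c\,d(B)^2+Cn^{-N}\quad\text{for all }B\in\mathcal C_r\cap\mathcal A_s.\tag{13}$$

*If $N$ is large enough, then w.o.p. the maximum in (2) is attained, and every maximizer has rank $r$ and equals $B(\widehat\theta)$ with $\|\widehat\theta-\theta^\circ\|_n\le n^{-1}$.*

*Proof.* The bounds below follow from (R1)–(R5), so they hold simultaneously in $B$. Let $\mathcal S'$ be the row support of $B$, and write $d=d(B)$ and $h_j=b_j-b_j^\circ$. Let $P$ project onto an $r$-dimensional space that contains $\operatorname{col}(B)$ and is supported on $\mathcal S\cup\mathcal S'$. Put $\Theta=(I-P^\circ)P$. Its columns are sparse, and

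$$h_j=P^\circ h_j+\Theta b_j=P^\circ h_j+\Theta b_j^\circ+\Theta h_j.\tag{14}$$

The singular values of $U^\circ$ are at least one, because $\Gamma^\top U^\circ=I_r$. By (R1), therefore, $\sum_jn_jb_j^\circ b_j^{\circ\top}\succeq cnP^\circ$. Also $\|(I-P)b_j^\circ\|\le C\min(\|h_j\|,1)$ and $\|(I-P)P^\circ\|_F^2=r-\operatorname{tr}(PP^\circ)=\|\Theta\|_F^2$. Hence

$$n\|\Theta\|_F^2\le Cd^2.\tag{15}$$

Write

$$\mathcal L(B)-\mathcal L(B^\circ)=-c_2d^2+\langle\Xi,\Theta U^\circ\rangle+\sum_jQ_j,\tag{16}$$

where $Q_j=\ell_j(b_j)-\ell_j(b_j^\circ)-\psi_j^\top\Theta b_j^\circ+c_2n_j\min(\|h_j\|^2,1)$.

*The linear term.* Let $k=|\mathcal S\setminus\mathcal S'|$, so that $|\mathcal S'\setminus\mathcal S|\le k$. If $s<p$, then (A6) and (R2) show that each row of $U^\circ$ in $\mathcal S$ has squared norm at least $cn^{\varepsilon-1}(1+\Delta^2)$. The part of $b_j^\circ$ on $\mathcal S\setminus\mathcal S'$ has norm at most $C\min(\|h_j\|,1)$. Consequently,

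$$d^2\ge ck\,n^\varepsilon(1+\Delta^2).\tag{17}$$

The rows outside $\mathcal S$ contribute $\prec\sqrt{kn}(1+\Delta)\|\Theta\|_F\le Cn^{-\varepsilon/2}d^2$ to $\langle\Xi,\Theta U^\circ\rangle$. There are no such rows if $s=p$. The rows in $\mathcal S$ contribute at most $Cn^{-N}$.

*Regular populations.* Put $q_j=(\|P^\circ\psi_j\|+\|\Theta^\top\psi_j\|)/n_j$. By (14), $\psi_j^\top(h_j-\Theta b_j^\circ)\le n_jq_j\|h_j\|$. Since $\ell_j\le0$ everywhere, (R1) also gives

$$(Q_j)_+\prec n_j(1+q_j).\tag{18}$$

Suppose that $h_j$ is regular for $j$. If $q_j\le c_2$, then (12) yields $Q_j\le n_jq_j^2/(4c_2)$. If $q_j>c_2$, we use (18). In both cases, $(Q_j)_+\prec n_jq_j^2$.

*Irregular populations.* Let $F$ be the set of remaining $j$, and put $u_j^2=\|\Theta\|_F^2+\|X_j\Theta\|_F^2/n_j$. Write $P^\circ h_j=U^\circ w$, where $\|w\|\le\|h_j\|$, and apply (R4) with $f=W^\circ w+\Theta b_j$. By (R1), the contribution of $W^\circ w$ is $o(1)\|h_j\|^2$. Thus $\|h_j\|\le Cu_j(1+\|h_j\|)$, and so $\min(\|h_j\|,1)\le Cu_j$.

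If $\|h_j\|\le1$, concavity of $\ell_j$ gives $Q_j\le n_jq_j\|h_j\|+c_2n_j\|h_j\|^2$. Otherwise $u_j\ge c$, and we use (18). In both cases, $(Q_j)_+\prec n_j(q_j^2+u_j^2)$.

*Summation.* All $h_j$ lie in $\operatorname{col}(B)+\operatorname{col}(U^\circ)$, so (R5) gives $\sum_{j\in F}n_j\prec s$. Applying (R3) to the columns of $\Theta$, and then (R2) and (15), we obtain

$$\sum_j(Q_j)_+\prec(n\rho^2+s)\|\Theta\|_F^2+n^{1-2N}\le C\rho^2d^2+n^{1-2N}.$$

Together with (16) and (A5), this proves (13).

The feasible set on which $\mathcal L\ge\mathcal L(B^\circ)$ is closed and nonempty. By (13), it lies within Frobenius distance $Cn^{-N/2}$ of $B^\circ$, so the maximum is attained. If $s<p$, then (17) forces every maximizer to have support $\mathcal S$.

The factors of a maximizer are $\widehat V=\widehat B^\top\Gamma$ and $\widehat U=\widehat B\widehat V(\widehat V^\top\widehat V)^{-1}$. Since $\sum_jv_j^\circ v_j^{\circ\top}\succeq cI$, these maps are well defined near $B^\circ$, with Lipschitz constants bounded by a power of $n$ that does not depend on $N$. A large $N$ gives the last assertion. $\square$

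From now on, $N$ and $k_0\ge2$ are fixed so that Lemma A.1 applies.

## A.1 Proof of Theorem 1

Take $\Gamma$ to be an orthonormal basis of $\operatorname{col}(B_*)$, and let $\Omega$ be the event in Lemma A.1. That lemma and (11) give, for every nonrandom $\alpha$,

$$\Big\|\mathbf 1_\Omega\Big(\alpha^\top\widehat\theta-\alpha^\top\theta_1-\sum_{k=2}^{k_0}\mathbb E\,\alpha^\top\theta_k\Big)\Big\|_{L^2}\le C\rho\,\sigma(\alpha),\qquad \|\mathbf 1_\Omega\,\alpha^\top\widehat\theta\|_{L^2}\le C(1+\Delta)\sigma(\alpha).\tag{19}$$

Let $\mathbf w$ have rows $w_j^\top$, and define $\alpha_A$ by $\alpha_A^\top\theta=\langle A,WV^\top+U\mathbf w^\top\rangle$. Then

$$\langle A,B(\theta)-B_*\rangle=\alpha_A^\top\theta+\langle A,W\mathbf w^\top\rangle.\tag{20}$$

The map $\theta\mapsto\operatorname{vec}\{(WV^\top+U\mathbf w^\top)_{\mathcal S}\}$ is a bijection onto $\operatorname{col}(T)$, so $\sigma(\alpha_A)=\sigma_A$. Set

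$$G_A=\alpha_A^\top\theta_1/\sigma_A,\qquad \beta_A=\sum_{k=2}^{k_0}\mathbb E\,\alpha_A^\top\theta_k/\sigma_A.$$

By (11), $|\beta_A|\le C\Delta$. By (10), $G_A$ is a sum of independent centered variables with total variance one. For $\gamma=\mathcal I^{-1}\alpha_A/\sigma_A$, we have $\sum_jn_j\|\gamma^j\|^2\le C$. The sum of third absolute moments is therefore at most $C\sum_jn_j\|\gamma^j\|^3\le C\rho$, and the Berry–Esseen theorem applies.

For the last term of (20), take the singular value decomposition $A_{\mathcal S}\operatorname{diag}(n_j^{-1/2})=\sum_i\lambda_ia_iu_i^\top$. Then

$$\langle A,W\mathbf w^\top\rangle=\sum_i\lambda_i\,(W_{\mathcal S}^\top a_i)^\top\Big(\sum_j\sqrt{n_j}\,u_{ij}w_j\Big).\tag{21}$$

By (7), each coordinate of the first factor is a linear functional with $\sigma(\alpha)\le Cn^{-1/2}$. Each coordinate of the second has $\sigma(\alpha)\le C$. Cauchy–Schwarz and (19) show that (21) is $O_p\{(1+\Delta^2)\nu_A\}$ at $\widehat\theta$. This proves (4) and (5).

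Finally, let $A=ae_j^\top$ with $\|a\|=1$. Then $a^\top(b_j^\circ-b_{*j})-\alpha_A^\top\theta_1$ is a finite sum of polynomial statistics of degree at least two, as defined in Section B. Applying Lemma B.1(c) to their squares shows that they are $O_p(\rho^2)$. On $\Omega$, we also have $\|\widehat b_j-b_j^\circ\|\le C/n\le C\rho^2$. $\square$

## A.2 Proof of Theorem 2

In every population, let $x$ be uniform on $\{-1,1\}^p$, $b_{*j}=e_1$, and $H_j(t)=t$. Censor at a small constant time $\tau$. The assumptions hold with $t_j=\tau_j=\tau$.

Take $\Gamma=U=e_1$ and $v_j=1$. Then $\varphi_j=\varphi$ and $\mu_j(t)=\mu(t)e_1$, where $\mu(t)=\tanh(1-t\sinh1)$. Moreover, $D_j=\operatorname{diag}(d_1,d_2,\dots,d_2)$, with $d_1=\int_0^\tau\varphi(1-\mu^2)\,dt$ and $d_2=\int_0^\tau\varphi\,dt$.

Write $\theta_k=(W_k,w_{k1},\dots,w_{kJ})$ and $\bar\xi_j=\int\xi\,dZ_j$. By (10),

$$w_{1j}=e_1^\top\bar\xi_j/d_1,\qquad W_1=(I-e_1e_1^\top)\sum_j\frac{n_j\bar\xi_j}{nd_2}.$$

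Let $\Sigma(t)$ be the covariance of $x$ under weights proportional to $\mathbf 1(y\ge t)e^\eta$. The derivative of $-\partial_b\Psi(e_1;P_j+zZ_j)$ at $z=0$ is $\bar\zeta_j=\int\zeta\,dZ_j$, where

$$\zeta=\int\Sigma(t)\,d\mathcal M(t)+e^\eta\int_0^y\{x-\mu(t)e_1\}^{\otimes2}dt.$$

Under these weights, the only nonzero third central moment is that of $x_1$, which equals $-2\mu(1-\mu^2)$. The equation for $w_j$ is $(e_1+W)^\top\Psi=0$. With $h_j=w_{1j}e_1+W_1$, its $z^2$ coefficient reads

$$d_1w_{2j}=w_{1j}^2\int_0^\tau\varphi\mu(1-\mu^2)\,dt-e_1^\top\bar\zeta_jh_j+W_1^\top(\bar\xi_j-D_jh_j)+\int_0^\tau\frac{f_0f_1}{\varphi}\,dt-\int\frac{\delta f_1(y)}{\varphi(y)}\,dZ_j,\tag{22}$$

where $f_i(t)=\int\mathbf 1(y\ge t)e^\eta\{x_1-\mu(t)\}^i\,dZ_j$.

The last two integrals in (22) have the same expectation,

$$n_j^{-1}\int_0^\tau\mathbb E[\mathbf 1(y\ge t)e^{2\eta}\{x_1-\mu(t)\}]/\varphi(t)\,dt.$$

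Similarly, $\mathbb E\,W_1^\top\bar\xi_j=\mathbb E\,W_1^\top D_jh_j=(p-1)/n$. Only the first two terms of (22) contribute to its mean. For these,

$$\mathbb Ew_{1j}^2=\frac1{n_jd_1},\qquad \mathbb E\,e_1^\top\bar\zeta_jh_j=\frac{\mathbb E\zeta_{11}\xi_1}{n_jd_1}+\frac{(p-1)\,\mathbb E\zeta_{12}\xi_2}{nd_2},$$

where subscripts on $\zeta$ and $\xi$ now denote coordinates, and the last term is absent if $p=1$.

The martingale part of $\zeta$ is uncorrelated with $\xi$, because $\mathbb E[\mathbf 1(y\ge t)e^\eta\{x-\mu(t)e_1\}]=0$. On $\{y\ge t\}$, the conditional mean of $\xi$ given the history before $t$ is $-e^\eta\int_0^t\{x-\mu(u)e_1\}\,du$. It follows that $\mathbb E\zeta_{11}\xi_1=O(\tau^2)$ and

$$\mathbb E\zeta_{12}\xi_2=-\int_0^\tau t\,\mathbb E[\mathbf 1(y\ge t)e^{2\eta}\{x_1-\mu(t)\}]\,dt=-\sinh(1)\int_0^\tau t\varphi(1-\mu^2)\,dt<0.$$

For small $\tau$, we have $\int_0^\tau\varphi\mu(1-\mu^2)\,dt\ge c\tau$. We may therefore fix $\tau$ so that

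$$m_j:=\mathbb Ew_{2j}=\frac{\kappa_1}{n_j}+\frac{\kappa_2(p-1)}n,$$

with $\kappa_1,\kappa_2>0$ depending only on $\tau$.

Take $A=e_1(n_1m_1,\dots,n_Jm_J)$. Then $\alpha_A^\top\theta=\sum_jn_jm_jw_j$, so $\sigma_A^2=\sum_jn_jm_j^2/d_1\asymp\Delta^2$ and $\nu_A\le C\sigma_A/\sqrt n$. The term $k=2$ contributes $d_1\sigma_A\asymp\Delta$ to $\beta_A$. By (11), the terms $k\ge3$ contribute $O(\Delta\rho^2)$. Since $e_1^\top W=0$, the last term of (20) vanishes, and (19) completes the proof. $\square$

## A.3 Proof of Theorem 3

The pilot sizes are $\{1+o(1)\}n_j/\log n$, and $n_j'=\{1+o(1)\}n_j$, uniformly in $j$. Every dataset in Section 2.2 therefore satisfies (A1)–(A6) with modified constants.

By Lemma A.1 and (R1), applied to the pilot sample, $\Gamma$ is supported on $\mathcal S$ and satisfies $\|\Gamma\Gamma^\top-P_*\|\le1/2$ w.o.p. Condition on such a pilot sample. Replacing $n_j$ by $n_j'$ changes $\sigma_A,\nu_A,\rho,\Delta$ by factors tending to one, so we may write $n_j$ for $n_j'$.

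The weights satisfy $\sum_ga_g=1$ and $\sum_ga_gg^\lambda=0$ for $1\le\lambda\le K$. Thus $\widetilde B_K=B(\widetilde\theta)$, where $\widetilde\theta$ is the corresponding combination of the fitted coordinates. Lemma A.1 applies to all the fits on an event $\Omega$ of overwhelming probability. Recursion (9) is the same for all of them, because dividing every $n_j$ by $g$ only rescales the score equation.

Since $\theta_1$ is linear in the $Z_j$, its average over the $g$ datasets is the main-sample $\theta_1$. For $k\ge2$, the weights cancel all terms with $\lambda\le K$ in (11). Hence

$$\|\mathbf 1_\Omega\,\alpha^\top(\widetilde\theta-\theta_1)\|_{L^2}\le C(\rho+\Delta\rho^{2K})\sigma(\alpha)$$

for every nonrandom $\alpha$. By (20) and (21),

$$\langle A,\widetilde B_K-B_*\rangle=\sigma_AG_A+o_p(\sigma_A)+O_p(\nu_A).$$

The bounds are uniform in $\Gamma$, so the normal limit holds unconditionally. Finally, $\Delta\rho^{2K}\le\sqrt n\rho^{2K+2}\le n^{1/2-\varepsilon(K+1)}$. $\square$

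## A.4 Proof of Corollary 1

Suppose that $\operatorname{rank}(B)<r$. Some unit vector in $\operatorname{col}(U^\circ)$ is orthogonal to $\operatorname{col}(B)$, so the argument for (15) gives $d(B)^2\ge cn$. By (13), $\mathcal L(B)\le\mathcal L(B^\circ)-cn$ for all such $B\in\mathcal A_s$.

For $B\in\mathcal C_{\bar r}\cap\mathcal A_s$, let $P_{\mathcal E}$ project onto $\operatorname{col}(B)+\operatorname{col}(U^\circ)$, and put $q_j=\|P_{\mathcal E}\psi_j\|/n_j$. The positive part of $\ell_j(b_j)-\ell_j(b_j^\circ)$ is always $\prec n_j$. If $b_j-b_j^\circ$ is regular, it is $\prec n_jq_j^2$, by the two cases following (18).

By (R3) and (R5), the total gain over $B^\circ$ is $\prec n\rho^2$. The penalty $n/\log n$ dominates this gain and is $o(n)$, so $\widehat r=r$ w.o.p. $\square$

# B Auxiliary lemmas

The lemmas in this section do not use Lemma A.1. A *polynomial statistic of degree $k$* is a sum of boundedly many terms

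$$F_j=\int f_j(\theta_{k_1}^j,\dots,\theta_{k_a}^j;o_1,\dots,o_e)\,dZ_j^{\otimes e},\qquad k_1+\dots+k_a+e=k,$$

where $f$ is a kernel. Products of such statistics with the same $j$ are again polynomial statistics, and their degrees add.

**Lemma B.1** (Moments). *Let $F_j$ have degree $k\ge1$ and be computed from samples of sizes $n_j/g$. Let $Y=\sum_jn_j\omega_jF_j$, where the $\omega_j$ are nonrandom and $\sum_jn_j\omega_j^2\le1$. Then:*

*(a) $\mathbb EY=\sum_{k/2\le\lambda<k}\beta_\lambda g^\lambda$, where $\beta_\lambda$ does not depend on $g$ and $|\beta_\lambda|\le C\Delta\rho^{2\lambda-2}$;*

*(b) $\|Y-\mathbb EY\|_{L^q}\le C\rho^{k-1}$ for every fixed $q$;*

*(c) $|\mathbb EF_j|\le C\rho^k$.*

*Consequently, (11) holds.*

*Proof. Trees.* Repeated substitution of (9) expresses $Y$ as a sum of boundedly many terms indexed by rooted trees. Each vertex has a label $j\in[J]$, which is summed over, a factor $n_j$, and a kernel. The root has the additional factor $\omega_j$. An edge between labels $j,j'$ contracts one vector argument at each end with $E_j\mathcal I^{-1}E_{j'}^\top$. Every vector argument is used in this way. There are $k$ observation arguments in all, each integrated against the $Z_j$ of its vertex. We call them *slots*.

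Split each edge according to (8). It becomes either *global*, with factor $1/n$ and matrix $M_{jj'}$, or *local*, with factor $1/n_j$, matrix $L_j$, and equal labels at its ends. It suffices to treat one resulting term, which we again call $Y$.

*Diagrams.* Take $q$ copies of the tree. The moment–cumulant formula writes $\mathbb EY^q$ as a sum over partitions $\pi$ of the $kq$ slots with no singleton blocks. A block of size $b$ forces its slots to have a common label $j$, and it contributes the measure $(g/n_j)^{b-1}\chi_{j,b}$.

Here $\chi_{j,b}$ is the signed measure whose integral of $f_1\otimes\dots\otimes f_b$ is the joint cumulant of $f_1(o),\dots,f_b(o)$ under $P_j$. It is a linear combination of couplings of $P_j$, with coefficients depending only on $b$. The moment–cumulant formula is thus an identity of signed measures, and it applies to our kernels.

For each block, join the vertices owning its slots by a path of $b-1$ new local edges, allowing loops and multiple edges. These edges record the factors $1/n_j$ and the equality of labels, and carry no matrix. Call the resulting graph a *diagram*. Its only dependence on $g$ is the factor $g^{kq-|\pi|}$.

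The cycle rank of a graph is its number of edges, minus its number of vertices, plus its number of components. A diagram with $u$ components has cycle rank

$$\lambda=kq-|\pi|-q+u\ge kq/2-q+u.\tag{23}$$

*The value of a diagram.* Call a component of the local edges a *cluster*. Suppose that cluster $\mathcal K$ has label $j$, cycle rank $\lambda_{\mathcal K}$, and $a_{\mathcal K}$ roots. Its scalar factors multiply to $n_j^{1-\lambda_{\mathcal K}}\omega_j^{a_{\mathcal K}}$.

Write each $L_j$ as a sum of $r$ bounded rank-one matrices, and integrate the slots of the cluster. This leaves a multilinear form in the ends of its global edges. By Hölder's inequality and the definition of a kernel, the form is bounded by $C$ on unit vectors.

Now contract each cluster to a point. The remaining graph has cycle rank $\lambda_0=\lambda-\sum_{\mathcal K}\lambda_{\mathcal K}$. Choose a spanning forest. On each of the $\lambda_0$ other edges, write $M_{jj'}$ as a sum of at most $rs$ bounded rank-one matrices. Each resulting term is a contraction along a forest, and successive removal of leaves bounds it by $C$. The whole contraction is therefore at most $Cs^{\lambda_0}$.

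The number of global edges is the number of clusters plus $\lambda_0-u$. Summing over labels bounds the absolute value of the diagram by

$$Cn^u\Big(\frac sn\Big)^{\lambda_0}\prod_{\mathcal K}\phi_{\mathcal K},\qquad \phi_{\mathcal K}=\frac1n\sum_jn_j^{1-\lambda_{\mathcal K}}|\omega_j|^{a_{\mathcal K}}.\tag{24}$$

*Proof of (a).* Here $q=u=1$, so $\lambda=k-|\pi|$ is the power of $g$ and lies in $[k/2,k)$. A cluster without the root has $\phi_{\mathcal K}=1$ if $\lambda_{\mathcal K}=0$, and $\phi_{\mathcal K}\le(J/n)\rho^{2\lambda_{\mathcal K}-2}$ otherwise.

If the root cluster has a cycle, then $n\phi_{\mathcal K}\le\rho^{2\lambda_{\mathcal K}-2}\sum_j|\omega_j|\le\Delta\rho^{2\lambda_{\mathcal K}-2}$. If it has none, then $n\phi_{\mathcal K}\le\sqrt n$, and another cycle supplies a factor $s/n$ or $J/n$, which is at most $\Delta/\sqrt n$. Each remaining cycle supplies at most $\rho^2$. This proves (a).

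*Proof of (b).* Take $q$ even. Diagram values factor over components. Centering therefore removes exactly the diagrams in which some tree forms a component by itself.

Since $|\omega_j|\le\rho$, the ratio $\phi_{\mathcal K}/\rho^{2\lambda_{\mathcal K}}$ is at most $1$, $n^{-1/2}$, or $n^{-1}\rho^{a_{\mathcal K}-2}$, according as $a_{\mathcal K}$ is $0$, $1$, or at least $2$. In a component with $q'\ge2$ roots, these ratios multiply to at most $n^{-1}\rho^{q'-2}$. By (23) and (24), every remaining diagram is at most $C\rho^{2\lambda+q-2u}\le C\rho^{(k-1)q}$.

*Proof of (c).* Take $\omega_{j'}=\mathbf 1(j'=j)/n_j$ and $q=1$. The root cluster has $n\phi_{\mathcal K}\le\rho^{2\lambda_{\mathcal K}}$, so (24) is at most $C\rho^{2\lambda}\le C\rho^k$.

Finally, put $\gamma=\mathcal I^{-1}\alpha$. By (9), $\alpha^\top\theta_k=\sum_jn_j\|\gamma^j\|F_j$ for a polynomial statistic of degree $k$. By (7), $\sum_jn_j\|\gamma^j\|^2\le C\sigma(\alpha)^2$. Parts (a) and (b) now give (11). $\square$

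**Lemma B.2** (The truncated solution). *For each $N$, (R1) and (R2) hold if $k_0$ is a sufficiently large constant. Moreover, $\psi_j=X_j^\top\widehat m_j$, where $|\widehat m_{ji}-m_{ji}|\prec\rho$ and $m_{ji}=\delta_{ji}-e^{\eta_{ji}}H_j(y_{ji})$.*

*Proof.* For even $q$ and a unit vector $v\in\mathbb R^r$,

$$\frac1{n_j}\sum_i(x_{ji}^\top W_kv)^q=\int(x^\top W_kv)^q\,dP_j+\int(x^\top W_kv)^q\,dZ_j.$$

The two terms are polynomial statistics of degrees $kq$ and $kq+1$. Also, $\|\theta_k^j\|^q$ has degree $kq$. Lemma B.1(c) and exchangeability within populations give

$$\|\theta_k^j\|+\|x_{ji}^\top W_k\|\prec\rho^k.\tag{25}$$

This proves (R1), since $|\ell_j(b)|\le n_j(\log n_j+2\max_i|x_{ji}^\top b|)$.

We use the following consequence of van der Vaart and Wellner (1996, Theorem 2.14.1). For any function $f$ and $q\ge2$,

$$\Big\|\sup_t\Big|\int\mathbf 1(y\ge t)f\,dZ_j\Big|\Big\|_{L^q}\le C_qn_j^{-1/2}\|f\|_{L^q(P_j)},\tag{26}$$

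and the same holds with $\mathbf 1(y\le t)$.

Let $\theta(z)=\sum_{k\le k_0}z^k\theta_k$ for complex $|z|\le\rho^{-1/3}$, and put $h_j(z)=b_j(\theta^j(z))-b_{*j}$. By (25), $\|h_j(z)\|+\max_i|x_{ji}^\top h_j(z)|\prec|z|\rho$ on this disc. By (A2) and (26),

$$\sup_{t\le\tau_j}\big|R_0(t;b_{*j}+h_j(z),P_j+zZ_j)-\varphi_j(t)\big|\prec(1+|z|)^2\rho\le4\rho^{1/3}.\tag{27}$$

The denominators are therefore bounded away from zero w.o.p. It follows that $\Phi(\theta(z),z)$ and

$$\Xi(z)=\sum_jn_j\Psi(b_{*j}+h_j(z);P_j+zZ_j)\{v_j+w_j(z)\}^\top$$

are analytic on the disc and bounded by $n^{C'}$, where $C'$ does not depend on $k_0$. By Cauchy's estimate, their values at $z=1$ differ from their Taylor polynomials of degree $k_0$ by at most $2n^{C'}\rho^{k_0/3}$. Choose $k_0$ to make this at most $n^{-N-2}$.

The Taylor polynomial of $\Phi(\theta(z),z)$ vanishes by (9). Hence $U^{\circ\top}\psi_j$ and the rows $\mathcal S$ of $(I-\Gamma\Gamma^\top)\Xi$ have norms at most $n^{-N-2}$. In particular, $\|U^{\circ\top}\Xi\|_F\le Cn^{-N-1}$. Since $U^\circ$ is bounded, is supported on $\mathcal S$, and satisfies $U^{\circ\top}\Gamma=I_r$, the first part of (R2) follows.

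Next, $\Xi(0)=0$. For $1\le k\le k_0$, each entry of the $k$th coefficient of $\Xi(z)$ has the form $\sum_jn_jF_j$, with $F_j$ of degree $k$. Lemma B.1 with $\omega_j=n^{-1/2}$ bounds it by $\prec\sqrt n(1+\Delta)$. The bound on the rows of $W^\circ$ follows from (11), because each entry of $W$ has $\sigma(\alpha)\le Cn^{-1/2}$. This proves (R2).

Finally, interchanging sums in the score gives $\psi_j=X_j^\top\widehat m_j$, with

$$\widehat m_{ji}=\delta_{ji}-e^{x_{ji}^\top b_j^\circ}\widehat H_j(y_{ji}),\qquad \widehat H_j(t)=\int\frac{\delta\mathbf 1(y\le t)}{R_0(y;b_j^\circ,P_j+Z_j)}\,d(P_j+Z_j).$$

For $t\le\tau_j$, we have $H_j(t)=\int\delta\mathbf 1(y\le t)/\varphi_j(y)\,dP_j$. Thus (26), together with (27) at $z=1$, gives $\sup_{t\le\tau_j}|\widehat H_j(t)-H_j(t)|\prec\rho$. The last assertion follows. $\square$

**Lemma B.3** (Design and curvature). *If $c_2$ is sufficiently small, then (R3)–(R5) hold.*

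*Proof of (R3).* Suppose that $Y_1(a),\dots,Y_m(a)$ are independent, are linear in $a$, and satisfy $\mathbb E\exp\{Y_i(a)^2/L^2\}\le2$ for unit $a$. Markov's inequality and a $1/2$-net on each support give

$$\mathbb P\Big\{\sup_{a\text{ sparse},\,\|a\|=1}\sum_iY_i(a)^2>4L^2(m+u)\Big\}\le(5p)^{2s}e^{-u}.\tag{28}$$

Apply this to the subjects in the populations $F$, with $u=\sum_{j\in F}n_j+s\log^2n$. A union bound over $F$ costs only $\prod_j(1+e^{-n_j})\le2$. This proves the first bound.

For the second, fix $\kappa>0$ and replace $m_{ji}$ by $m_{ji}\mathbf 1(|\eta_{ji}|\le\kappa\log n)$. W.o.p., no residual changes. The truncated residuals are bounded by $Cn^\kappa$ and have conditional mean zero given $x_{ji}$. The variables $n_j^{-1/2}a^\top X_j^\top m_j$ are then independent and sub-Gaussian with $L=Cn^\kappa$. Hence (28) gives $\sum_j(a^\top X_j^\top m_j)^2/n_j\prec s+J$. By Lemma B.2 and the first bound,

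$$\sum_j\frac{\{a^\top X_j^\top(\widehat m_j-m_j)\}^2}{n_j}\prec\rho^2\sum_j\|X_ja\|^2\prec n\rho^2.$$

*A sufficient condition for regularity.* Let $\mathcal R_j=\{k:y_{jk}\ge t_j,\ |\eta_{jk}|\le C_1\}$. We show that, w.o.p., $h$ is regular for $j$ whenever

$$\#\{k\in\mathcal R_j:|x_{jk}^\top h-u|\ge c_1\|h\|\}\ge c_1n_j\quad\text{for every }u\in\mathbb R.\tag{29}$$

Let $\pi_{ik}$ be the weights on the risk set at $y_{ji}$ that are proportional to $\exp(x_{jk}^\top b_j^\circ)$ and sum to one. Put $u_i=\sum_k\pi_{ik}x_{jk}^\top h$. We have $e^v-1-v\ge\min(v^2,1)/3$ for all $v$, and $\log(1+v)\ge v/2$ on $[0,1]$. Therefore

$$\begin{aligned}\ell_j(b_j^\circ)+\psi_j^\top h-\ell_j(b_j^\circ+h)&=\sum_i\delta_{ji}\log\sum_k\pi_{ik}e^{x_{jk}^\top h-u_i}\\&\ge\frac16\sum_i\delta_{ji}\sum_k\pi_{ik}\min\{(x_{jk}^\top h-u_i)^2,1\}.\end{aligned}$$

The probability of an observed event by time $t_j$ is $\int_0^{t_j}\varphi_j\,dH_j\ge c$, so w.o.p. there are at least $cn_j$ such events. For each of them, (R1) and (27) give $\pi_{ik}\ge c/n_j$ for all $k\in\mathcal R_j$. Under (29), the last display is thus at least $cn_j\|h\|^2$ when $\|h\|\le1$. Its left side is convex in $h$ and vanishes at zero, and (29) is scale invariant. It is therefore at least $cn_j\|h\|$ when $\|h\|>1$. This gives (12).

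*Proof of (R4).* Call a subspace *good for $j$* if, for every $h'$ in it and every $u$, at least $2c_1n_j$ members of $\mathcal R_j$ satisfy $|x_{jk}^\top h'-u|\ge4c_1\|h'\|$. For a fixed subspace of bounded dimension, these sets form a class of bounded VC dimension. By (6) and the Vapnik–Chervonenkis inequality, the subspace fails to be good with probability at most $e^{-cn_j}$, independently over $j$.

Suppose that $h=h'+f$, with $h'$ in a good subspace, and that

$$\|f\|\le\|h\|/2,\qquad \|X_jf\|^2\le c_1^3n_j\|h\|^2.\tag{30}$$

Then $\|h'\|\ge\|h\|/2$, and at most $c_1n_j$ subjects have $|x_{jk}^\top f|>c_1\|h\|$. Hence (29) holds. Since $\operatorname{col}(U)$ is good for every $j$ w.o.p., (R4) follows.

*Proof of (R5).* Approximating orthonormal bases gives a nonrandom family of at most $\exp(Cs\log n)$ subspaces, each of dimension at most $2\bar r$, with the following property. Every $\mathcal E$ in (R5) has an approximant on the same support that is within $\|h\|/n$ of each $h\in\mathcal E$. By (R3), the approximation errors satisfy (30) w.o.p. Thus $\mathcal E$ contains no irregular vector for any population for which its approximant is good.

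For a fixed approximant, let $n_{\rm bad}$ be the total size of the populations for which it is not good. Independence gives

$$\mathbb E\exp(cn_{\rm bad}/2)\le\prod_j(1+e^{-cn_j/2})\le2.$$

By a union bound, w.o.p. $n_{\rm bad}\le s\log^2n$ for every approximant. This proves (R5). $\square$
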